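# Max-consensus interception without exact ties: the fractional dichromatic number as a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The straight-line-and-circle guidance law of Singh, Rao and Tripathy ends in a phase where all estimated times of interception are exactly equal. We ask on which sensing graphs the law survives without exact ties, as happens generically under sampling and by construction in Filippov solutions. For initial lead angles other than $0$ and $\pi$, the answer is governed by the fractional dichromatic number $\chi$ of the graph. If $\chi=1$ and the leader is globally reachable, every Filippov solution intercepts on schedule. If $\chi>1$, simultaneous interception requires unbounded lateral acceleration. If $\chi>2$, it is impossible. When such a graph is strongly connected, and the sampling period and estimation errors are small enough, every pursuer escapes to infinity at a linear rate. This covers all connected undirected graphs with an odd cycle. The threshold $2$ is sharp for Filippov solutions on every strongly connected graph. We also give a sampled variant that restores interception under fast enough sampling whenever the leader is globally reachable.

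## I. Introduction

Pursuers of constant speed can arrive together only if the early ones lengthen their paths. Max-consensus organises this in a distributed way: a pursuer delays itself whenever a neighbour expects to arrive later. Zadka et al. [2] developed this idea for cyclic and leader–follower topologies. Singh, Rao and Tripathy [1] use only straight lines, which delay a pursuer, and circles through the target, which do not. They obtain finite-time simultaneous interception on static digraphs in which the latest pursuer is globally reachable, and on certain switching digraphs. Xiao et al. [3] combine max-consensus with Dubins paths to respect curvature limits, while Ryzhov Rando et al. [4] agree on the arrival time before the flight.

In the final phase of [1], all pursuers turn at once because their estimates coincide. A sampled controller generically does not reach this phase. A pursuer overshoots its neighbour, which then flies straight and overshoots in turn. Such drift is known in scalar consensus. Muniraju et al. [5] bound the growth rate of noisy max-consensus, and Wei et al. [6] exhibit drifting Filippov solutions of discontinuous protocols. However, a drifting estimate does not imply a miss, since the pursuers might simply arrive later. To our knowledge, no earlier work determines when they still arrive.

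We answer this question by combining two observations. Without ties, the pursuers that are turning form an acyclic set of the graph. On the other hand, a pursuer can reach the target only if it turns at least half of the time, measured on a logarithmic clock. The first observation has a precedent in the link between edge-reversal scheduling and multicolouring found by Barbosa and Gafni [7]. The second rests on an exact, one-sided form of the classical linearised decay law for the zero-effort miss [8]. The contributions are as follows.

i. *Escape:* If $\chi>2$, the largest range grows at least linearly in every tie-free execution, at a rate independent of the sampling period. On strongly connected graphs, with small enough period and errors, every range does (Theorems 1 and 2).

ii. *The cost of a cycle:* If $\chi>1$, tie-free simultaneous interception needs a turn rate that blows up at least like the time-to-go to the power $2/\chi-2$. With a globally reachable leader, the guarantee of [1] holds for Filippov solutions exactly on acyclic graphs (Theorems 1 and 3).

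iii. *Sharpness:* On every strongly connected graph with $\chi\le2$, an open set of initial states admits intercepting Filippov solutions. The blow-up exponent is attained on these graphs as well (Theorem 4).

iv. *A remedy:* With a globally reachable leader and fast enough sampling, suppressing the overshoot restores interception, and makes it exactly simultaneous if the estimates are exact (Theorem 5).

These results do not contradict [1], which concerns ideal trajectories with exact ties.

Sec. II fixes the graph notation and Sec. III states the problem. Sec. IV proves the lemmas, which are applied to static graphs in Sec. V and to switching graphs in Sec. VI. Sec. VII gives examples and Sec. VIII concludes.

## II. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph on $n\ge2$ nodes, with self-loops ignored. An edge $(i,j)$ means that $i$ senses its out-neighbour $j$, and we write $j\in\mathcal N(i)$. A node is *globally reachable* if every node has a directed path to it. An undirected edge counts as a directed cycle of length two.

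A set of nodes is *acyclic* if it induces no directed cycle. Let $\mathcal P\subset[0,1]^n$ be the convex hull of the indicator vectors of acyclic sets, including the empty set. Subsets of acyclic sets are acyclic, so $0\le v'\le v\in\mathcal P$ implies $v'\in\mathcal P$. The *fractional dichromatic number* $\chi\in[1,n]$ (see [9]) is given by

$$1/\chi=\max\{\nu:\nu\mathbf 1\in\mathcal P\}.$$

By the minimax theorem, there is a probability vector $w$, fixed from now on, such that

$$\sum_i w_iv_i\le 1/\chi\qquad\text{for all }v\in\mathcal P.\tag{1}$$

We have $\chi=1$ exactly when $\mathcal G$ is acyclic. For an undirected graph, $\chi$ is the fractional chromatic number, so $\chi\le2$ exactly when the graph is bipartite.

## III. Problem statement

The target is stationary, and pursuer $i$ is a unicycle with constant speed $V_i$. Let $p_i$ be its position relative to the target, divided by $V_i$. Then $e_i=\dot p_i$ is the unit heading, and the range $r_i=|p_i|$ is measured in units of time. Let $\theta_i$ be the unsigned angle between $e_i$ and $-p_i$. As in [1], we assume throughout that $\theta_i(0)\in(0,\pi)$.

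The circle through the target that is tangent to $e_i$ has turn rate $\omega_i$ and flight time $\tau_i$, where

$$\omega_i=\frac{2\sin\theta_i}{r_i},\qquad \tau_i=\frac{r_i\theta_i}{\sin\theta_i}\ge r_i .$$

The quantity $\tau_i$ is the estimated time of interception $\tilde t_i$ of [1]. If the pursuer turns towards the target at rate $v_i\omega_i$, with $v_i\in[0,1]$, then

$$\dot r_i=-\cos\theta_i,\qquad \dot\theta_i=(1-2v_i)\frac{\sin\theta_i}{r_i}.\tag{2}$$

Its lateral acceleration has magnitude $V_i|\dot e_i|=V_iv_i\omega_i$. The law of [1] is

$$v_i=\begin{cases}1&\text{if }\tau_i\ge\tau_j\text{ for all }j\in\mathcal N(i),\\0&\text{otherwise.}\end{cases}\tag{3}$$

The engagement ends at the first time $t_e\le\infty$ at which some range vanishes. Until then, (2) keeps every $\theta_i$ in $(0,\pi)$. With $m(t)=\max_i r_i(t)$, *simultaneous interception* means $t_e<\infty$ and $m(t_e)=0$. A *leader* is a pursuer $l$ with $\tau_l(0)=t^*:=\max_i\tau_i(0)$. We also put

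$$\beta=\min_i\sin\theta_i(0),\qquad S=\prod_i(\sin\theta_i(0))^{w_i}\ge\beta .$$

**Definition 1 (Sampled execution).** At each instant $k\delta$, rule (3) is applied to estimates $\hat\tau_i$ with $|\hat\tau_i-\tau_i|\le\epsilon$, and the command is held for one period. There is one estimate per pursuer, and errors affect only the comparisons. The execution is *tie-free* if $\hat\tau_i\ne\hat\tau_j$ on every edge at every sampling instant.

A held circle command keeps the pursuer on the same circle. Sampled executions therefore satisfy (2) exactly, with $v_i\in\{0,1\}$.

**Remark 1.** For fixed $\delta$ and $\epsilon=0$, almost every initial state gives a tie-free execution. Indeed, fix the decisions in the first $k$ periods. The state at time $k\delta$ is then a diffeomorphic image of the initial state, wherever it is defined. Hence $\tau_i(k\delta)=\tau_j(k\delta)$ only on a null set, and there are countably many such conditions.

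**Definition 2 (Filippov solution).** Let $K(\tau)$ be the convex hull of the vectors that (3) assigns to those $\tau'$ which have distinct entries and preserve every strict inequality of $\tau$. A Filippov solution is a solution of (2) with $v(t)\in K(\tau(t))$ almost everywhere.

This is the usual Filippov regularisation, written in the coordinates $(\tau_i,\theta_i)$. We use two standard facts [10, §§7–8]. Such solutions exist from every initial state. Further, suppose that all solutions from a given state have $t_e>a$. Then, as $\delta+\epsilon\to0$, the tie-free sampled executions from that state exist on $[0,a]$ and approach the set of those solutions uniformly.

We call both kinds of trajectory *tie-free executions*. The problem is to determine the graphs on which they can achieve simultaneous interception.

## IV. Attributes of the guidance law

### A. Motion of one pursuer

The next two lemmas hold for any measurable $v_i(t)\in[0,1]$. Let $F_i=t+\tau_i$ be the predicted time of impact. The function $g(\theta)=2(1-\theta\cot\theta)$ is positive and increasing on $(0,\pi)$.

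**Lemma 1.** *We have*

$$\dot F_i=(1-v_i)g(\theta_i)\ge0,\qquad \theta_i\ge\beta\,\tau_i/F_i.\tag{4}$$

*If pursuer $i$ reaches the target at time $t_f$, then $F_i\uparrow t_f$.*

*Proof.* Differentiation using (2) gives the formula for $\dot F_i$, together with

$$\dot\omega_i/\omega_i=2(1-v_i)\cos\theta_i/r_i.$$

Thus $\omega_iF_i$ is nondecreasing while $\theta_i<\pi/2$. When $\theta_i\ge\pi/2$ it is at least $\omega_i\tau_i=2\theta_i\ge\pi$, and initially it equals $2\theta_i(0)\ge2\beta$. So $\omega_iF_i\ge2\beta$ always, which is the second claim in (4).

If $r_i\to0$ at $t_f$, there are times arbitrarily close to $t_f$ with $\dot r_i<0$. At these times $\theta_i<\pi/2$ and $\tau_i\le\pi r_i/2$. Monotonicity of $F_i$ gives the last claim. ∎

Fix a finite $t_f\le t_e$ and put $s=t_f-t$. The zero-effort miss $Z_i=p_i+se_i$ is the position that straight flight would produce at time $t_f$.

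**Lemma 2.** *For almost every $t<t_f$,*

$$\frac{d}{dt}\log|Z_i|\ge-\frac{2v_i}{s}.\tag{5}$$

*Moreover, $|Z_i(0)|\ge t_f\sin\theta_i(0)$, and*

$$|Z_i(t)|\le r_i(t_f)+\min\Big\{2s,\ \int_t^{t_f}(t_f-u)|\dot e_i(u)|\,du\Big\}.\tag{6}$$

*Proof.* We have $\dot Z_i=s\dot e_i$, $e_i\cdot\dot e_i=0$ and $p_i\cdot\dot e_i=-v_i\omega_ir_i\sin\theta_i$. Therefore

$$Z_i\cdot\dot Z_i=-2sv_i\sin^2\theta_i.$$

Also,

$$|Z_i|^2=(r_i-s\cos\theta_i)^2+s^2\sin^2\theta_i\ge s^2\sin^2\theta_i .$$

Dividing gives (5), and setting $t=0$ gives the bound on $|Z_i(0)|$. The first bound in (6) follows from $|Z_i|\le r_i(t)+s$ and $|\dot r_i|\le1$. The second follows by integrating $\dot Z_i$, since $Z_i\to p_i(t_f)$. ∎

Since $|Z_i|\le2s$ for a pursuer that arrives at $t_f$, (5) forces $\int(1-2v_i)\,dt/s$ to stay bounded above. This is the sense in which the pursuer must turn half of the time.

### B. Interaction between pursuers

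**Lemma 3.** *Every tie-free execution has the following properties for almost every $t$:*

**(A)** $v(t)\in\mathcal P$.

**(B)** *If $v_i(t)>0$ and $j\in\mathcal N(i)$, then $r_j(t)\le\tau_i(t)+\eta$.*

*Here $\eta=0$ for a Filippov solution, and $\eta=2\delta+2\epsilon$ for a sampled execution.*

*Proof.* Without ties, the compared value strictly decreases along any edge between two turning pursuers. The turning set is thus acyclic, and convexity gives (A).

In a Filippov solution, $v_i>0$ implies $\tau_i\ge\tau_j\ge r_j$. In a sampled execution, suppose that $i$ turns at $t\in[k\delta,(k+1)\delta)$. Then

$$r_j(t)\le\tau_j(k\delta)+\delta\le\tau_i(k\delta)+2\epsilon+\delta\le\tau_i(t)+2\epsilon+2\delta.\qquad∎$$

Clipping the acceleration only lowers the $v_i$, so (A) also holds under saturation.

**Lemma 4.** *If $\mathcal G$ is strongly connected and all $\tau_i$ are equal, then*

$$K(\tau)=\Big\{v\in\mathcal P:\sum_iv_i\ge1\Big\}.$$

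*Proof.* Every strict order has a nonempty acyclic turning set. Conversely, let $A$ be nonempty and acyclic. Rank its nodes above all others, in an order that decreases along the edges inside $A$. Rank the remaining nodes so that those with a shorter directed path to $A$ are higher. The turning set is then exactly $A$. So $K(\tau)$ is the convex hull of the indicators of nonempty acyclic sets.

Now let $v\in\mathcal P$ with $\sum_iv_i\ge1$. Write $v$ as a mixture of acyclic sets with the least possible weight on $\emptyset$. If that weight is positive, some $A$ with $|A|\ge2$ also has positive weight. Pick $a\in A$, and move equal weights from $\emptyset$ and $A$ to $\{a\}$ and $A\setminus\{a\}$. This preserves $v$ and contradicts minimality. ∎

The next lemma shows that one distant pursuer keeps away all those that can reach it in the graph. Put

$$\rho_0=\tfrac12\min_ir_i(0),\qquad \Phi(c)=(\beta c/256)^{2^{n-1}}.$$

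**Lemma 5.** *Assume (B), and let $0<c\le1$ and $\eta\le\Phi(c)\rho_0$. If a globally reachable pursuer has range at least $ct$ at a time $t<t_e$, then*

$$r_i(t)\ge\Phi(c)\max\{t,\rho_0\}\qquad\text{for all }i.$$

*Proof.* For $t\le\rho_0$, all ranges are at least $\rho_0$. So let $t>\rho_0$. We first prove that, for every edge $(i,j)$,

$$\rho:=r_i(t)<\beta t/12\quad\Longrightarrow\quad r_j(t)\le8\sqrt{\rho t/\beta}+\eta.\tag{7}$$

Let $t'$ be the essential supremum of the times in $[0,t]$ at which $v_i>0$ and $\theta_i<2\pi/3$. Take $t'=0$ if these times form a null set. After $t'$, the angle $\theta_i$ increases whenever it is below $2\pi/3$. Hence there is $t''\in[t',t]$ such that $i$ flies straight on $[t',t'']$ and $\theta_i\ge2\pi/3$ on $(t'',t]$. On the latter interval $\dot r_i\ge1/2$, so

$$r_i(t'')+(t-t'')/2\le\rho.\tag{8}$$

If $t'=0$, then $r_i(t'')\ge t''\sin\theta_i(0)$, and (8) gives $\rho\ge\beta t/2$, a contradiction. So $t'>0$. Write $\tau=\tau_i(t')$ and $\theta=\theta_i(t')$. By continuity, $\theta\le2\pi/3$ and $r_j(t')\le\tau+\eta$.

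The straight line passes the target at distance $r_i(t')\sin\theta$. Using (4), we obtain

$$\rho\ge r_i(t'')\ge\tau\theta\Big(\frac{\sin\theta}{\theta}\Big)^2\ge\frac{\tau\theta}{6}\ge\frac{\beta\tau^2}{6(t+\tau)}.$$

Since $\rho<\beta t/12$, this forces $\tau<t$, and then $\tau^2\le12\rho t/\beta$.

The triangle inequality gives $t''-t'\le\tau+r_i(t'')$. Together with (8), this yields $t-t'\le\tau+2\rho$. Consequently,

$$r_j(t)\le r_j(t')+t-t'\le2\tau+2\rho+\eta\le8\sqrt{\rho t/\beta}+\eta,$$

which proves (7).

Now put $c_0=c$ and $c_{k+1}=\beta c_k^2/256$. Then $\Phi(c)=\beta c_{n-1}/256\le c_k/2$ for $k\le n-1$, and so $\eta\le c_kt/2$. By (7), $r_j(t)\ge c_kt$ implies $r_i(t)\ge c_{k+1}t$. Apply this backwards along a shortest path from any pursuer to the globally reachable one. ∎

## V. Interception in static graphs

### A. Lower bounds

**Theorem 1.** *Let $\mathcal G$ be any digraph, and let a solution of (2) satisfy (A). For every finite $t\in(0,t_e]$, the following hold.*

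*(a) If $\chi>2$, then*

$$m(t)\ge c_*t,\qquad c_*=(\chi-2)\Big(\frac S\chi\Big)^{\chi/(\chi-2)}.$$

*(b) If $\chi>1$ and all turn rates are at most $\Omega$, then*

$$m(t)\ge\frac{St}{2}\min\Big\{1,\Big(\frac{S}{\Omega t}\Big)^{1/(\chi-1)}\Big\}.$$

*(c) If $\chi>1$ and simultaneous interception occurs, then*

$$\operatorname*{ess\,lim\,sup}_{u\uparrow t_e}\ (t_e-u)^{2-2/\chi}\max_i|\dot e_i(u)|\ \ge\ \frac{2S}{\chi}\,t_e^{\,1-2/\chi}.$$

*Proof.* Fix a finite $t_f\le t_e$. Multiply (5) by $w_i$, sum over $i$, and use (1). This gives

$$\frac d{dt}\sum_iw_i\log|Z_i|\ge-\frac{2}{\chi s}.$$

Integrate up to the time at which $s=xt_f$, where $0<x\le1$. At that time,

$$\max_i|Z_i|\ge\prod_i|Z_i|^{w_i}\ge S\,t_f\,x^{2/\chi}.\tag{9}$$

(a) The first bound in (6) gives $m(t_f)/t_f\ge Sx^{2/\chi}-2x$. Choose $x=(S/\chi)^{\chi/(\chi-2)}$, for which $Sx^{2/\chi}=\chi x$.

(b) The second bound in (6) gives $m(t_f)/t_f\ge Sx^{2/\chi}-\Omega t_fx^2/2$. Choose $x^{2-2/\chi}=\min\{1,S/(\Omega t_f)\}$.

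(c) Take $t_f=t_e$. Suppose that $|\dot e_i(u)|\le\kappa(t_e-u)^{2/\chi-2}$ for all $i$ and almost all $u$ near $t_e$. Then (6) gives $|Z_i|\le\kappa\chi s^{2/\chi}/2$ for small $s$. Comparison with (9) gives the lower bound on $\kappa$. ∎

The constant $c_*$ does not depend on $\delta$ or $\epsilon$, so faster sampling cannot remove the miss. On a strongly connected graph, the failure extends to every pursuer.

**Theorem 2.** *Let $\mathcal G$ be strongly connected with $\chi>2$. Consider any Filippov solution, or any tie-free sampled execution with $2\delta+2\epsilon\le\Phi(c_*)\rho_0$. Then no pursuer ever reaches the target, and*

$$r_i(t)\ge\Phi(c_*)\max\{t,\rho_0\}\qquad\text{for all }i\text{ and all }t\ge0.$$

*Proof.* Every node is globally reachable, and $c_*<1$. By Lemma 3 and Theorem 1(a), the hypotheses of Lemma 5 hold at every $t<t_e$. The resulting bound keeps all ranges away from zero, so $t_e=\infty$. ∎

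### B. Acyclic graphs

We shall use the following elementary fact. At almost every time, all the $F_i$ that attain $\max_iF_i$ have the same derivative as that maximum. The same holds for the minimum.

**Theorem 3.** *Suppose that a leader $l$ is globally reachable. If $\mathcal G$ is acyclic, every Filippov solution achieves simultaneous interception at $t^*$ with bounded acceleration. If $\mathcal G$ has a directed cycle, no Filippov solution achieves simultaneous interception at $t^*$.*

*Proof.* Let $\mathcal G$ be acyclic. Among the pursuers that attain $\max_iF_i$, one has no out-neighbour attaining it. That pursuer has $v_i=1$, so the maximum has derivative zero and stays at $t^*$. Hence $F_l\equiv t^*$, and the leader follows its initial circle.

For each $a<t^*$, the leader's range is bounded below on $[0,a]$. Lemma 5 with $\eta=0$ gives $t_e>a$. Since $r_i\le\tau_i\le t^*-t$, all pursuers arrive at $t^*$.

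Next consider any graph, and any Filippov solution in which all pursuers arrive at $t^*$. By Lemma 1, $F_i\le t^*$ and $F_l\equiv t^*$. Suppose that $F_j$ reaches $t^*$ before the end of the engagement, and let $(i,j)$ be an edge. If $F_i$ remained below $t^*$, then $i$ would finish on a straight line that misses the target. So $F_i$ also reaches $t^*$ before the end.

By induction along paths to $l$, all $F_i$ equal $t^*$ on a final interval, where (4) gives $v=\mathbf 1$. The $\omega_i$ are constant there, so the accelerations are bounded. Moreover, (A) gives $\mathbf 1\in\mathcal P$, so $\mathcal G$ is acyclic. ∎

### C. Sharpness of the threshold

**Theorem 4.** *Let $\mathcal G$ be strongly connected.*

*(a) Suppose that all pursuers start with $r_i=r_0$ and $\theta_i=\theta_0<\pi/2$. For every $\nu\in[1/n,1/\chi]$, the input $v\equiv\nu\mathbf 1$ gives a Filippov solution, along which*

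$$\sin\theta=(r/r_0)^{2\nu-1}\sin\theta_0.\tag{10}$$

*(b) If $\chi\le2$, there is a nonempty open set of initial states from each of which some Filippov solution achieves simultaneous interception. For $n=2$, every Filippov solution from this set does so.*

*Proof.* (a) All pursuers keep the same $(r,\theta)$, and $\nu\mathbf 1\in K(\tau)$ by Lemma 4. Equation (10) is the classical first integral of proportional navigation with gain $2\nu$, and follows directly from (2).

(b) Choose a compact interval $J\subset(0,\pi/2)$, containing $\theta_0$ in its interior, such that

$$\min_Jg>(1-1/n)\max_Jg.\tag{11}$$

Consider a Filippov solution while all angles lie in $J$ and the $F_i$ are not all equal. By strong connectivity, some pursuer attaining $\min_iF_i$ has an out-neighbour with a larger value, and thus has $v_i=0$. Among the pursuers attaining $\max_iF_i$, the $v_i$ sum to at least $1$, so one of them has $v_i\ge1/n$.

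By (4) and (11), $\max_iF_i-\min_iF_i$ decreases at least at a fixed positive rate. From every initial state close enough to the one in (a), all $F_i$ therefore become equal while the angles are still interior to $J$.

From that moment, write $g_i=g(\theta_i)$ and apply the locally Lipschitz feedback

$$v_i=1-\frac{\mu}{g_i},\qquad \mu=\min\Big\{\frac12\max_jg_j,\ \frac{n-1}{\sum_j1/g_j}\Big\}.\tag{12}$$

All $F_i$ grow at rate $\mu$, so they remain equal. Also,

$$\tfrac12\min_jg_j\le\mu\le\tfrac12\max_jg_j.$$

A pursuer with the largest angle thus has $v_i\ge1/2$, and one with the smallest angle has $v_i\le1/2$. By (2), the largest angle cannot increase and the smallest cannot decrease. All angles stay in the interior of $J$.

We check that $v\in K(\tau)$. By (11), $\mu\le\min_jg_j$, so $v\ge0$. The second term in the minimum (12) ensures $\sum_iv_i\ge1$. If that term attains the minimum, then $\sum_iv_i=1$, and $v$ is a mixture of singletons. Otherwise $v\le\frac12\mathbf 1$, which lies in $\mathcal P$ because $\chi\le2$. In both cases Lemma 4 applies.

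Finally, $\dot r_i\le-\cos(\max J)<0$, so $t_e$ is finite. The $\tau_i$ are equal and $r_i\le\tau_i\le\pi r_i/2$, so all ranges vanish together.

For $n=2$, the estimate on $\max_iF_i-\min_iF_i$ shows that the equality $F_1=F_2$ persists in every Filippov solution. The conditions $v_1+v_2=1$ and $\dot F_1=\dot F_2$ then force (12). ∎

**Remark 2.** Take $\nu=1/\chi$ in (10). If $\chi\le2$, the pursuers arrive with a turn rate of exact order $(t_e-t)^{2/\chi-2}$. If $\chi>2$, their closest approach is $r_0(\sin\theta_0)^{\chi/(\chi-2)}$. So the exponents in Theorem 1(a) and (c) cannot be improved.

For $n\ge3$, the choice $\nu=1/n$ always misses. When $\chi\le2$ and $n\ge3$, both outcomes therefore occur from the same initial state.

**Corollary 1.** *Let $\mathcal G$ be undirected and connected. If it has an odd cycle, the conclusions of Theorem 2 hold from every initial state. If it is bipartite, there are initial states from which the sampled law with $\epsilon=0$ satisfies $\inf_tm(t)\to0$ as $\delta\to0$.*

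*Proof.* An odd cycle gives $\chi>2$. In the bipartite case, take a two-pursuer state from the open set in Theorem 4(b). Assign one of its two values of $(r,\theta)$ to each side of the bipartition. The sampled network then reproduces the sampled pair.

If the pair ties at a sampling instant, both members turn from then on and arrive together. Otherwise its execution is tie-free, and approaches the intercepting Filippov solution as $\delta\to0$. ∎

### D. A sampled law without overshoot

The failure is caused by overshoot, and it can be removed without additional sensing. At each sampling instant, let pursuer $i$ compute

$$D_i=\max_{j\in\mathcal N(i)}\hat\tau_j-\hat\tau_i-2\epsilon,\tag{13}$$

with $D_i=-\infty$ if it has no out-neighbour. It flies straight until $F_i$ has risen by $\max\{D_i,0\}$ or the period ends, whichever comes first. It turns for the rest of the period. The length of the straight segment is determined by $D_i$ and its own pose. Pursuers that have reached the target are deleted from the graph.

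**Theorem 5.** *Suppose that a leader $l$ is globally reachable. If $\delta+\epsilon$ is small enough, depending on the initial state, then under this rule every pursuer reaches the target during $[t^*-4(n-1)\epsilon,\ t^*]$. For $\epsilon=0$, the interception is exactly simultaneous.*

*Proof.* At a sampling instant, $F_i+D_i$ lies between $\max_{j\in\mathcal N(i)}F_j-4\epsilon$ and $\max_{j\in\mathcal N(i)}F_j$. Thus $F_i\le t^*$ always, and the leader follows its initial circle.

If $i$ turns at $t\in[k\delta,(k+1)\delta)$, then $F_i(t)\ge F_j(k\delta)-4\epsilon$ for all $j\in\mathcal N(i)$. This gives (B) with $\eta=2\delta+4\epsilon$. By Lemma 5, for each $a<t^*$ there is $b(a)>0$ such that $t_e>a$ and all ranges are at least $b(a)$ on $[0,a]$, whenever $\delta+\epsilon$ is small enough.

We construct times $a_d<t^*$, independent of $\delta$ and $\epsilon$, with the following property for small $\delta+\epsilon$. Every pursuer with a path of at most $d$ edges to $l$ has

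$$F_i(a_d)\ge t^*-4d\epsilon.$$

Take $a_0=0$. Given $a_d$, put $a=(a_d+t^*)/2$ and $b=b(a)$. For small $\delta$, the interval $[a_d,a]$ contains a sampling instant. From that instant on, a pursuer $i$ at distance $d+1$ flies straight as long as $F_i<t^*-4(d+1)\epsilon$.

If this flight starts with $\theta_i\ge\pi/2$, the range stays at least $b$. Otherwise (4) gives $\sin\theta_i\ge2\beta b/(\pi t^*)$ at its start. In either case, throughout the straight flight,

$$\tau_i\ge r_i\ge b':=\min\{b,\ 2\beta b^2/(\pi t^*)\}.$$

Since $F_i\le t^*$, the flight ends by time $t^*-b'$. We may take $a_{d+1}=\max\{a,\,t^*-b'/2\}$, reducing $\delta+\epsilon$ so that $t_e>a_{d+1}$.

After $a_{n-1}$, every $F_i$ stays in the stated interval. Each pursuer arrives because $r_i\le t^*-t$, and by Lemma 1 its arrival time is the limit of $F_i$. ∎

## VI. Interception in switching graphs

Let $\mathcal G(t)$ take values in a family $\mathbb G$ of digraphs on the same nodes. Definitions 1 and 2 now use the graph at the sampling instant and the current graph, respectively. Define $\mathcal P$, $\chi(\mathbb G)$ and $w$ from the sets that are acyclic in at least one member of $\mathbb G$.

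**Corollary 2.** *Theorem 1 holds with $\chi(\mathbb G)$ for all tie-free executions under arbitrary switching. Further, suppose that a Filippov solution achieves simultaneous interception after finitely many switches. Then the last graph has $\chi\le2$, and it is acyclic if the accelerations are bounded.*

*Proof.* Property (A) and inequality (1) hold for the enlarged set $\mathcal P$, and the proof of Theorem 1 uses nothing else about the graph. For the second claim, restart the clock at the last switch and apply Theorem 1. ∎

**Remark 3.** The number $2$ is the navigation gain of a circle. Suppose that turning pursuers use proportional navigation with rate $N\sin\theta_i/r_i$ instead. The right side of (5) becomes $-Nv_i/s$, and Theorem 1 holds with $2\chi/N$ in place of $\chi$. Under (A), whatever estimates are compared, simultaneous interception therefore requires $N\ge\chi$. With bounded acceleration, it requires $N\ge2\chi$.

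## VII. Examples

The following cases are evaluated from the theorems, without numerical simulation.

### Case 1: Complete graphs

Here $\chi=n$ and $w$ is uniform. For three pursuers, every tie-free execution satisfies

$$m(t)\ge\frac{t}{27}\sin\theta_1(0)\sin\theta_2(0)\sin\theta_3(0).$$

Now connect the five pursuers from the simulations of [1] over the complete graph. Their lead angles give $S\approx0.676$ and $c_*>0.106$, while $t^*\approx5.7$ s. In a tie-free execution with small enough $\delta+\epsilon$, some pursuer is more than $27$ m from the target at $t^*$. Eventually all five escape.

### Case 2: Undirected rings

An even ring has $\chi=2$, and an odd ring has $\chi=2n/(n-1)>2$. By Corollary 1, the parity of $n$ decides whether the sampled law can bring the team arbitrarily close to the target in the limit of fast tie-free sampling.

### Case 3: Directed rings

Here $\chi=n/(n-1)$, so simultaneous interception is possible. It requires a turn rate that blows up at least like $(t_e-t)^{-2/n}$. For two pursuers with turn rates limited to $\Omega$, Theorem 1(b) gives

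$$m(t)\ge\frac{\sin\theta_1(0)\sin\theta_2(0)}{2\Omega}\qquad\text{whenever } S/\Omega\le t\le t_e.$$

## VIII. Conclusion

Without exact ties, the straight-line-and-circle law has three regimes. Acyclic graphs with a globally reachable leader retain the ideal guarantee. Strongly connected graphs with $1<\chi\le2$ permit simultaneous interception, but only with unbounded acceleration. Graphs with $\chi>2$ do not permit it.

The negative results do not cover dead bands, or quantisation coarse enough to create ties, since these allow neighbours to turn together. Theorem 5 shows that one such modification succeeds. For $1<\chi\le2$ and $n\ge3$, it remains open which Filippov solution a given sampling scheme or error distribution selects from a general initial state.
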